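# Perfectly private distributed algorithms for stochastic aggregative games with dependent shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private algorithms for aggregative games usually protect cost functions by giving up exact convergence or by restricting which costs are adjacent. This paper shows that, in a stochastic game, the joint law of the shocks decides whether such a compromise is needed. We consider Lipschitz, strictly monotone games with bounded sampled gradients, in which each player observes its own component of an i.i.d. sequence of shocks. A computationally unbounded eavesdropper sees all messages and a discrete public signal, but has no other information about the shocks. If the players split into two groups whose shocks are independent given the signal, then, already in Cournot games, no convergent algorithm gives the costs $(\epsilon,\delta)$-differential privacy with $\delta<1$. For every other law, a single algorithm converges almost surely while announcing only independent fair bits. It needs no shared key and no knowledge of the law, and it gives each sample $\epsilon$-differential privacy over the infinite horizon. Under strong monotonicity with known modulus, its mean square error after $T$ samples is $O(1/T)$ with the optimal worst-case asymptotic constant, and a restarted version can be stalled but not misled by tampering with the links. For strongly monotone games and a known law, we also characterize when a wiretapping minority of semi-honest players with auxiliary signals can be kept from learning more than its own equilibrium strategies.

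**Keywords:** Differential privacy; Stochastic aggregative games; Distributed algorithms; Perfect secrecy; Cumulants

## 1. Introduction

In an aggregative game, a player's cost depends on the other players only through the sum of all strategies. Distributed algorithms find the Nash equilibrium by exchanging estimates of this sum (Koshal et al., 2016), and they extend to costs that can only be sampled (Lei & Shanbhag, 2020). The exchanged estimates, however, carry information about the costs.

Wang, Zhang and He (2022) raised this issue for stochastic games. Their leading example is a Cournot market with an uncertain price, in which a wiretapper recovers a firm's production cost. They gave a convergent algorithm each of whose iterations is differentially private with respect to one sample, and they left active attackers as an open topic. Protecting one sample does not protect the production cost, which affects every sampled gradient. Their example thus leaves a basic question: can the players reach the exact equilibrium while the cost functions themselves stay hidden?

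The available answers all involve a concession. Ye et al. (2022) protect costs but converge only to a neighborhood of the equilibrium. Wang and Nedić (2024) and Meng and Ma (2026) converge exactly, but require adjacent costs to have matching gradients near the equilibrium. Gade et al. (2020) need links that the adversary cannot read, and homomorphic encryption (Lu & Zhu, 2018) needs a computationally bounded adversary or keys distributed in advance. For polymatrix games, Liu et al. (2025) prove that accuracy and privacy conflict when every link is observed.

A stochastic game has a resource that these works do not use. Firms in one market face related shocks, and dependent observations can be turned into secret keys by public discussion (Ahlswede & Csiszár, 1993; Csiszár & Narayan, 2004; Maurer, 1993). The difficulty is that the law of the shocks is unknown to the players and is itself part of the secret. The classical protocols are designed for a known law. The universal protocol of Tyagi and Watanabe (2017) attains the optimal key rate on finite alphabets, but it discloses empirical statistics of the data and its secrecy is approximate. Perfect keys are known for sources with special structure (Mukherjee et al., 2026; Nitinawarat & Narayan, 2010).

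This paper constructs a broadcast method whose traffic has exactly the same distribution under every law, and uses it to answer the question above. The contributions are as follows.

(i) Consider an eavesdropper whose only information about the shocks is a discrete public signal. Exact convergence is compatible with privacy of the costs if and only if the shocks do not split into two conditionally independent groups. In the positive case, one algorithm achieves $\epsilon=\delta=0$ for arbitrary changes of the costs and of the shock law that preserve the law of the signal (Corollary 3.1).

(ii) For $m$-strongly monotone games with gradient variance at most $\sigma^2$, the mean square error after $T$ samples is at most $(\sigma^2/m^2+o(1))/T$. Even a centralized method without privacy cannot guarantee a smaller constant. Every sample is also $\epsilon$-differentially private over the whole run, and a restarted version tolerates tampering with the links (Theorems 3.2–3.4).

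(iii) Consider strongly monotone games, a known law, and semi-honest minorities with auxiliary signals. Either no convergent algorithm has a guarantee with $\delta<1$, or all leakage beyond the coalition's own equilibrium strategies can be made arbitrarily small. The second case holds exactly when the other players can agree on keys (Theorem 4.1).

Compared with the cited algorithms for games, the results need no secure link, no computational assumption and no local agreement of adjacent costs. They need dependence among the shocks, which is shown to be necessary. The main new tool is the broadcast method of Section 3. The impossibility proof uses a standard conditioning argument, and Section 4 builds on known results in key agreement and secure computation.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $\xi_A=(\xi_i)_{i\in A}$. Entropy, mutual information and total variation distance are denoted by $H$, $I$ and $d_{TV}$. A *fair sign* is uniform on $\{\pm1\}$. Inequalities between vectors are componentwise.

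## 2. Preliminaries and problem formulation

### 2.1. Game theory

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ has a nonempty compact convex set $\mathcal X_i\subseteq\mathcal Y=[-M,M]^n$ and a shock $\xi_i\in\mathbb R^{d_i}$. It solves
$$\min_{x_i\in\mathcal X_i}\mathbb E[f_i(x_i,\bar x,\xi_i)],\qquad \bar x=\sum_jx_j .$$
Its sampled gradient at an estimate $v$ of the aggregate is $g_i(x_i,v,\xi_i)$. Put $F_i=\mathbb E[g_i]$, $\mathcal X=\prod_i\mathcal X_i$ and $\phi(x)=(F_i(x_i,\bar x))_{i\in\mathcal V}$.

**Assumption 2.1.** The expected cost of player $i$ is convex in its own strategy, with gradient $F_i(x_i,\bar x)$. For $x_i\in\mathcal X_i$, $v\in N\mathcal Y$ and all $\xi_i$, we have $\|g_i(x_i,v,\xi_i)\|\le C$. The maps $F_i(x_i,\cdot)$ and $\phi$ are $L$-Lipschitz.

**Assumption 2.2** (*Strict monotonicity*). $(x-y)^T(\phi(x)-\phi(y))>0$ for $x\ne y$ in $\mathcal X$.

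**Assumption 2.3** (*Strong monotonicity*). For some $m>0$, $(x-y)^T(\phi(x)-\phi(y))\ge m\|x-y\|^2$ on $\mathcal X$.

Under Assumptions 2.1–2.2 there is a unique Nash equilibrium $X^*$, and $X^*=\Pi_{\mathcal X}(X^*-\alpha\phi(X^*))$ for all $\alpha>0$ (Facchinei & Pang, 2003).

The impossibility results use only the following *Cournot games*. Fix $0<h\le1/(2N)$ and bounded functions $\psi_i$ with $\mathbb E\psi_i(\xi_i)=0$. For reductions $\theta\in\{0,h\}^N$ of the unit costs, let
$$\mathcal X_i=[0,1],\qquad f_i=x_i\big(\bar x-1-\theta_i-\psi_i(\xi_i)\big).\tag{1}$$
These games satisfy Assumptions 2.1–2.3 with $m=1$, and
$$x_i^*=\theta_i+\frac{1-\sum_j\theta_j}{N+1}.\tag{2}$$
Let $\Gamma_0$ be the game with $\theta=0$, and $\Gamma_i$ the game in which only $\theta_i$ equals $h$.

### 2.2. Problem formulation

The next two assumptions hold throughout.

**Assumption 2.4** (*Sampling*). The samples $(\xi_1^\iota,\dots,\xi_N^\iota,Z^\iota)$, $\iota\ge1$, are i.i.d. with law $P$. Player $i$ observes $\xi_i^\iota$. The signal $Z^\iota\in\mathbb N$ is public and may be constant.

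Thus the $\iota$th samples of all players refer to the same scenario, such as the same trading day, and $Z$ may be a published price index. Players who sample independently correspond to a product law.

**Assumption 2.5** (*Joint connectivity*). Players communicate over a deterministic sequence of undirected graphs whose union over any $\bar z$ consecutive time steps is connected. Each player knows its label, and $N,\bar z,n,M,C,d_1,\dots,d_N$ are public.

In a *distributed algorithm*, a player's messages and current strategy are measurable functions of its own cost, strategy set, samples and coins, the public signals and coins, and the messages it has received. Private coins are independent, so there is no initial shared secret. A fixed finite number of samples is used by each time step. The algorithm *converges* if the strategies tend to $X^*$ almost surely.

By flooding, all players can announce a string to everyone within $(N-1)\bar z$ time steps. We call this a *round*.

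**Definition 2.1** (*Connected shocks*). $P$ is connected if there is no partition of $\mathcal V$ into nonempty sets $A,B$ such that $\xi_A$ and $\xi_B$ are independent given $Z$.

### 2.3. Attack model

All adversaries know the algorithm and have unlimited computing power.

An *eavesdropper* observes all link traffic, the public signals and the public coins. These data form its *view*. It has no other access to the shocks or strategies.

An *active attacker* is an eavesdropper that can also alter or delete any message on any link.

A *semi-honest coalition* follows the algorithm. It pools the costs, samples and coins of its members with the eavesdropper's view.

### 2.4. Privacy leakage with independent shocks

**Theorem 2.1.** *Suppose that $\xi_A$ and $\xi_B$ are independent given $Z$, where the nonempty sets $A,B$ partition $\mathcal V$. Let $i\in A$. If an algorithm converges in $\Gamma_0$ and $\Gamma_i$, then the eavesdropper's views in these games have mutually singular laws.*

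**Proof.** Let $\omega_A$ and $\omega_B$ collect the samples and private coins of the two groups, and list the messages in order. We claim that, given the public data and the first $l$ messages, $\omega_A$ and $\omega_B$ are independent. We also claim that the conditional law of $\omega_B$ is given by a kernel that does not depend on the costs in $A$.

For $l=0$ this is the hypothesis. A message from $A$ is a function of $\omega_A$ and the conditioning data, so conditioning on it changes only the law of $\omega_A$. A message from $B$ changes only the law of $\omega_B$, by a rule that does not involve the costs in $A$. Both claims follow by induction.

Fix $j\in B$. At any time, the strategy of $j$ can therefore be generated from the view by a kernel that is the same in both games. Hence the distance $d_{TV}$ between the two views is at least that between the two laws of this strategy. By (2) the strategy has different limits in the two games, so the latter distance tends to one. □

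**Remark 2.1.** Weak dependence helps only after many samples. For any law $P$, let $I_0=I(\xi_A;\xi_B\mid Z)$ in nats. By Pinsker's inequality, making the groups conditionally independent changes the law of a run with $T$ samples by at most $\sqrt{TI_0/2}$. Suppose the strategy of $j$ identifies each of the two games with error probability at most $\beta$. The proof then shows that the views are at distance at least $1-2\beta-4\sqrt{TI_0/2}$.

### 2.5. Differential privacy

**Definition 2.2** (Dwork & Roth, 2014). An algorithm is $(\epsilon,\delta)$-differentially private if the views $\mathcal O,\mathcal O'$ under any two adjacent inputs satisfy
$$\mathbb P\{\mathcal O\in\Upsilon\}\le e^\epsilon\,\mathbb P\{\mathcal O'\in\Upsilon\}+\delta$$
for all measurable $\Upsilon$. It is *perfectly private* if $\epsilon=\delta=0$.

Views always cover the whole infinite run. For *privacy of the costs*, the inputs are games and the samples are random. For *privacy of the samples*, the inputs are fixed sample sequences that differ in one entry $\xi_i^\iota$. Mutually singular views rule out every $\epsilon<\infty$ and $\delta<1$.

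**Problem.** Determine the laws for which a convergent algorithm can keep the costs private, and find the resulting loss in accuracy.

## 3. Private distributed algorithms for stochastic aggregative games: eavesdroppers and active attackers

A *probe* $\pi$ consists of a set $U\subseteq\mathcal V$, a sender $i\in U$, a receiver $r\in U\setminus\{i\}$, a value $\zeta\in\mathbb N$, and vectors $q_j\in\mathbb Q^{d_j}$ for $j\in U$. Fix a public enumeration $\pi_1,\pi_2,\dots$ of all probes.

For a given probe, let $h_j(\xi_j)=1$ if $\xi_j\le q_j$, and $h_j(\xi_j)=-1$ otherwise. On $G=\{\pm1\}^{U\setminus\{r\}}$ define
$$\chi_j(w)=w_j\quad(j\ne r),\qquad \chi_r(w)=\prod_{j\in U\setminus\{r\}}w_j .$$

A *block* is a set of $|G|$ unused samples, labelled by $w\in G$ in a fixed order. It is *live* if all its public signals equal $\zeta$. On a live block, each $j\in U$ privately draws a uniform $J_j\in G$ and an independent sign $\eta_j$ with mean $\lambda=\tanh(\epsilon/2)$, where $\epsilon>0$. It then computes
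$$u_j=\eta_j\,\chi_j(J_j)\,h_j(\xi_j^{J_j}).\tag{3}$$
On any other block, $u_j$ is a private fair sign.

A *test of level $k$* uses $k^3$ blocks. For each block, every $j\in U\setminus\{r\}$ announces $u_j$, except that a *silent* sender announces a fresh fair sign instead. The receiver multiplies its own $u_r$ by the signs it receives and averages over the blocks. The test *fires* if this average exceeds $1/k$ in absolute value. Missing signs are replaced by $+1$.

---
**Algorithm 1.** Secret broadcast of level $k$

**Initialization.** Each player holds an $\ell$-bit string or is *mute*. Every player keeps a copy of a flag $(j,p,a)$ for each $j\in\mathcal V$, position $p\le\ell$ and value $a\in\{0,1\}$. Player $j$ raises its copy of $(j,p,a)$ if it is not mute and its $p$th bit is $a$. All other copies are down.

**Message passing.** In each of $N-1$ rounds, run one test of level $k$ for every flag and every probe among $\pi_1,\dots,\pi_k$. The sender is silent if its copy of the flag is down at the start of the round. The receiver raises its copy if the test fires.

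**Reading.** A player reads the $p$th bit of $j$ as $a$ if its copy of $(j,p,a)$ is raised and its copy of $(j,p,1-a)$ is down. If neither or both are raised, it records an *erasure*.

---

Choose positive integer batch sizes $S_k$ such that, with $T_k=S_1+\dots+S_k$,
$$k^5/S_k\to0,\qquad \sum_k(S_k/T_k)^2<\infty.\tag{4}$$
Examples are $S_k=k^6$ and $S_k=\lceil\exp(k^{1/3})\rceil$. Below, $m$ is the modulus in Assumption 2.3 when that assumption is used, and is any positive number otherwise.

---
**Algorithm 2.** Perfectly private Nash equilibrium seeking

**Initialization.** Choose $x_{i,1}\in\mathcal X_i$. Perform the following steps for $k=1,2,\dots$

**Message passing.** Split $[-M,M]$ into $2^k$ equal intervals, and encode the cell of $\mathcal Y$ containing $x_{i,k}$ by $nk$ bits. Run Algorithm 1 of level $k$ on these strings, reading erasures as $0$. Let $v_{i,k}\in N\mathcal Y$ be the sum of the centers of the $N$ cells read by player $i$.

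**Strategy update.** With a set $D_k$ of $S_k$ unused sample indices, put
$$x_{i,k+1}=\Pi_{\mathcal X_i}\Big(x_{i,k}-\frac1{mT_k}\Big[\sum_{\iota\in D_k}g_i(x_{i,k},v_{i,k},\xi_i^\iota)+n_{i,k}\Big]\Big).\tag{5}$$
The coordinates of $n_{i,k}$ are independent Laplace variables with scale $2C\sqrt n/\epsilon$.

---

The schedule of announcements and the allocation of samples are fixed in advance. Neither algorithm uses any knowledge of $P$.

### 3.1. Privacy analysis of Algorithm 2

We use three standard properties of joint cumulants of bounded variables. They are multilinear. They vanish when the variables split into two nonempty independent groups. Finally,
$$\mathbb E\prod_{j\in B}Y_j=\sum_{\mathcal P}\prod_{B'\in\mathcal P}\operatorname{cum}(Y_j:j\in B'),\tag{6}$$
where $\mathcal P$ ranges over the partitions of $B$.

Let $\kappa_\pi=\operatorname{cum}(h_j(\xi_j):j\in U)$ under $P(\cdot\mid Z=\zeta)$. Put $\kappa_\pi=0$ if $P(Z=\zeta)=0$.

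**Lemma 3.1.** *For every law $P$, conditionally on the public signals of a block,*
$$\mathbb P\{u_U=y\}=2^{-|U|}\Big(1+\mu\prod_{j\in U}y_j\Big),\qquad y\in\{\pm1\}^U.$$
*Here $\mu=\lambda^{|U|}|G|^{1-|U|}\kappa_\pi$ on a live block, and $\mu=0$ otherwise. In particular, any $|U|-1$ of the $u_j$ are independent fair signs.*

**Proof.** Only a live block needs an argument. Its samples are i.i.d. with law $P(\cdot\mid Z=\zeta)$. Put
$$Y_j=\frac1{|G|}\sum_{w\in G}\chi_j(w)h_j(\xi_j^w).$$
Given the samples, the $u_j$ are independent with means $\lambda Y_j$. Hence $\mathbb E\prod_{j\in B}u_j=\lambda^{|B|}\mathbb E\prod_{j\in B}Y_j$ for every nonempty $B\subseteq U$.

Expand the cumulant of $(Y_j)_{j\in B}$ by multilinearity. Terms involving two different samples vanish, so
$$\operatorname{cum}(Y_j:j\in B)=|G|^{-|B|}\operatorname{cum}(h_j(\xi_j):j\in B)\sum_{w\in G}\prod_{j\in B}\chi_j(w).$$
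If $r\notin B$, the last product is $\prod_{j\in B}w_j$. If $r\in B$, it is $\prod_{j\in U\setminus B}w_j$. Its sum over $G$ is therefore zero unless $B=U$, when it equals $|G|$.

By (6), $\mathbb E\prod_{j\in B}u_j=0$ for $\emptyset\ne B\subsetneq U$, and $\mathbb E\prod_{j\in U}u_j=\mu$. Fourier inversion on $\{\pm1\}^U$ gives the claim. □

**Remark 3.1.** The unknown law affects only the product of all the signs, and one factor, $u_r$, is never announced. For $|U|=2$, (3) combines the extractor of von Neumann (1951) with randomized response. The identity behind the general case is a sign-valued analogue of the formula of Good (1975), which writes a cumulant as a moment using roots of unity.

**Theorem 3.1.** *For every game, every law $P$ and every active attacker, the announcements of Algorithm 2 are independent fair signs. They are independent of the public signals and of the attacker's coins. Consequently, any two games with the same public parameters and the same law of $Z$ give identically distributed views.*

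**Proof.** Fix a round. Condition on all public signals, the attacker's coins, and all samples and coins used before the round. This determines the earlier announcements and which senders are silent.

The blocks of the round remain independent. By Lemma 3.1, the signs announced for a block are independent and fair. This remains true when the sender's sign is replaced by a fresh fair sign. Induction over rounds proves the first two assertions.

All link traffic is a function of the announcements, the graphs and the attacker's alterations, and this function does not involve the game. The last assertion follows. □

The next guarantee also holds against adversaries who know the shocks of other players.

**Theorem 3.2.** *Under Assumption 2.1, the collection of all messages and all iterates of Algorithm 2 is $(\epsilon,0)$-differentially private with respect to one entry $\xi_i^\iota$. This holds even if the adversary is active and knows all other entries and all coins of the other players.*

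**Proof.** The entry is used at most once, in (3) or in the bracket of (5). Fix all coins except the corresponding $\eta_i$ or $n_{i,k}$. The run up to that use is then the same for both inputs.

In (3), either value of $u_i$ has probability $e^\epsilon/(1+e^\epsilon)$ or $1/(1+e^\epsilon)$. In (5), the sum changes by at most $2C\sqrt n$ in $\ell_1$ norm, so the density of the bracket changes by a factor of at most $e^\epsilon$.

The rest of the run is the same function of this randomized value for both inputs. Averaging over the fixed coins that the adversary does not see preserves the bound. □

### 3.2. Convergence analysis of Algorithm 2

Define the *gain* of a probe by
$$\gamma_\pi=\mathbb E\prod_{j\in U}u_j=P(Z=\zeta)^{|G|}\lambda^{|U|}|G|^{1-|U|}\kappa_\pi.\tag{7}$$
Draw an arc $i\to r$ if some probe with sender $i$ and receiver $r$ has nonzero gain.

**Lemma 3.2.** *If $P$ is connected, this digraph is strongly connected.*

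**Proof.** Otherwise there is a partition into nonempty sets $A,B$ with no arc from $A$ to $B$. Fix $\zeta$ with $P(Z=\zeta)>0$ and rational vectors $q_j$, $j\in\mathcal V$. Work under $P(\cdot\mid Z=\zeta)$.

A set $U$ meeting both $A$ and $B$ admits a sender in $A$ and a receiver in $B$, so $\operatorname{cum}(h_j:j\in U)=0$. Thus only partitions whose parts lie within $A$ or within $B$ contribute to (6). For every $U\subseteq\mathcal V$ it follows that
$$\mathbb E\prod_{j\in U}h_j=\mathbb E\prod_{j\in U\cap A}h_j\cdot\mathbb E\prod_{j\in U\cap B}h_j .$$
The indicator of $\{\xi_j\le q_j\}$ is $(1+h_j)/2$. Hence the joint distribution function of $(\xi_A,\xi_B)$ factorizes at all rational points. So $\xi_A$ and $\xi_B$ are independent given $Z$, a contradiction. □

For connected $P$, choose finitely many probes of nonzero gain whose arcs form a strongly connected digraph. Choose $k_0$ so that these probes are among the first $k_0$ and satisfy $|\gamma_\pi|>2/k_0$. The players do not know $k_0$.

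**Lemma 3.3.** *For any active attacker and any call of Algorithm 1 of level $k$, the following hold outside an event of probability at most $6N^2\ell k\,e^{-k/2}$.*

*(a) Every bit that is read comes from a player that is not mute, and is correct.*

*(b) If $P$ is connected, $k\ge k_0$, no player is mute and the attacker does not interfere during the call, then there is no erasure.*

**Proof.** There are at most $2N^2\ell k$ tests. Consider one with a silent sender. Condition as in the proof of Theorem 3.1, and also on all announcements of the round. This fixes the signs that reach the receiver, altered or not.

By Lemma 3.1 applied to $U\setminus\{i\}$, the receiver's own signs are still independent and fair. It therefore averages $k^3$ independent fair signs. By Hoeffding's inequality, the test fires with probability at most $2e^{-k/2}$.

Next consider any test whose probe satisfies $|\gamma_\pi|>2/k$. The true products $\prod_{j\in U}u_j$ of its blocks are i.i.d. signs with mean $\gamma_\pi$. Their average lies in $[-1/k,1/k]$ with probability at most $e^{-k/2}$.

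Exclude all these events by a union bound. A flag that starts down at every player then stays down, which proves (a). Under the hypotheses of (b), a raised flag crosses every chosen arc out of its holder in one round. It reaches all players within $N-1$ rounds, which proves (b). □

Let
$$\sigma^2=\sum_i\ \sup_{x_i\in\mathcal X_i,\,v\in N\mathcal Y}\mathbb E\|g_i(x_i,v,\xi_i)-F_i(x_i,v)\|^2,$$
and let $X_k$ stack the vectors $x_{i,k}$.

**Theorem 3.3.** *Suppose that Assumptions 2.1–2.2 and (4) hold, $P$ is connected, and the adversary is passive. Then $X_k\to X^*$ almost surely. The first $k$ iterations use $(1+o(1))T_k$ samples, $(N-1)k$ rounds and $O(k^6)$ announced bits. If Assumption 2.3 also holds, then for every $\epsilon>0$,*
$$\limsup_{k\to\infty}T_k\,\mathbb E\|X_{k+1}-X^*\|^2\le\frac{\sigma^2}{m^2}.\tag{8}$$

**Proof.** Iteration $k$ has $O(k^2)$ tests of $k^3$ blocks, and a block has at most $2^{N-1}$ samples. Its broadcast thus uses $O(k^5)=o(S_k)$ samples and bits. This gives the counts.

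Put $\beta_k=S_k/T_k$, $\alpha_k=\beta_k/m$ and $\Delta_k=X_k-X^*$. Since $\prod_{j=2}^k(1-\beta_j)=T_1/T_k\to0$, we have $\sum_k\alpha_k=\infty$.

Let $\mathcal F_k$ be generated by all samples and coins used up to the end of the $k$th broadcast. Then (5) reads
$$X_{k+1}=\Pi_{\mathcal X}\big(X_k-\alpha_k(\phi(X_k)+b_k+e_k)\big),$$
where $b_{i,k}=F_i(x_{i,k},v_{i,k})-F_i(x_{i,k},\bar x_k)$ is $\mathcal F_k$-measurable. The batch is independent of $\mathcal F_k$, so
$$\mathbb E[e_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|e_k\|^2\mid\mathcal F_k]\le\nu_k:=\frac{\sigma^2}{S_k}+\frac{8Nn^2C^2}{\epsilon^2S_k^2}.$$
Dependence between players does not affect this bound, because $\|e_k\|^2=\sum_i\|e_{i,k}\|^2$.

We always have $\|b_k\|\le2C\sqrt N$. When all strings are read correctly, $\|v_{i,k}-\bar x_k\|\le N\sqrt nM2^{-k}$. Lemma 3.3 therefore gives $\mathbb E\|b_k\|=O(e^{-k/3})$.

The projection is nonexpansive and $\mathcal X$ is bounded. Hence, for a constant $c$,
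$$\begin{aligned}\mathbb E[\|\Delta_{k+1}\|^2\mid\mathcal F_k]\le{}&(1+L^2\alpha_k^2)\|\Delta_k\|^2-2\alpha_k\Delta_k^T(\phi(X_k)-\phi(X^*))\\&+c\|b_k\|+\alpha_k^2\nu_k.\end{aligned}\tag{9}$$
The sequence $\alpha_k^2$ and the last two terms are almost surely summable, and the subtracted term is nonnegative. By the almost-supermartingale theorem of Robbins and Siegmund (1971), almost surely $\|\Delta_k\|$ converges and the subtracted terms are summable.

As $\sum_k\alpha_k=\infty$, the quantity $\Delta_k^T(\phi(X_k)-\phi(X^*))$ tends to zero along a subsequence. Compactness and strict monotonicity force $\Delta_k\to0$ along that subsequence, and hence along the whole sequence.

Now let Assumption 2.3 hold, and put $c'=4L^2/m^2$. Once $\beta_k\le1/2$,
$$1-2\beta_k+L^2\beta_k^2/m^2\le(1-\beta_k)^2(1+c'\beta_k^2).$$
Also $T_k(1-\beta_k)=T_{k-1}$. Since $\beta_k\to0$, this gives $\ln T_k=o(k)$, so $T_k^2\,\mathbb E\|b_k\|\to0$.

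Take expectations in (9) and multiply by $T_k^2$. With $a_k=T_{k-1}^2\mathbb E\|\Delta_k\|^2$, we obtain for large $k$
$$a_{k+1}\le(1+c'\beta_k^2)a_k+\frac{\sigma^2S_k}{m^2}+O(1).$$
Iterating from any sufficiently large $k_1$ yields
$$a_{k+1}\le\prod_{j\ge k_1}(1+c'\beta_j^2)\Big(a_{k_1}+\frac{\sigma^2T_k}{m^2}+O(k)\Big).$$
Divide by $T_k$, let $k\to\infty$, and then let $k_1\to\infty$. By (4), this proves (8). □

**Remark 3.2.** The constant in (8) cannot be lowered over this class of games. Let all $\xi_i$ equal one sign with mean $\vartheta\in(-1,1)$. Take $\mathcal X_i=[-1,1]$ and $g_i=m(x_i-\xi_i)$. The law is connected, $x_i^*=\vartheta$, and $\sigma^2/m^2=N(1-\vartheta^2)$. By Le Cam (1953), superefficiency occurs only on a null set. Thus any estimators from $T$ samples satisfy $\limsup_TT\,\mathbb E(\hat\vartheta_T-\vartheta)^2\ge1-\vartheta^2$ for almost every $\vartheta$. Apply this to the average of the strategies. Even a centralized method without privacy then has $\limsup_T T\,\mathbb E\|X-X^*\|^2\ge\sigma^2/m^2$ for almost every $\vartheta$.

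**Remark 3.3.** With $S_k=\lceil\exp(k^{1/3})\rceil$, the total communication is polylogarithmic in the number of samples. The lower-order terms behind (8) depend on $P$ and can be large. By Remark 2.1, some such dependence is unavoidable.

**Corollary 3.1.** *For any law $P$, the following are equivalent against an eavesdropper.*

*(a) $P$ is connected.*

*(b) Some algorithm converges in the Cournot games (1) and is $(\epsilon,\delta)$-differentially private for a change of one player's cost, with some $\epsilon<\infty$ and $\delta<1$.*

*(c) Algorithm 2 converges in every game with law $P$ satisfying Assumptions 2.1–2.2, and is perfectly private for arbitrary changes of all costs.*

**Proof.** Theorems 3.1 and 3.3 give (a)⇒(c), and (c)⇒(b) is immediate. Theorem 2.1 gives (b)⇒(a). □

### 3.3. Convergence under active attacks

An attacker that deletes every message can stall any algorithm. By Lemma 3.3(a), however, it is very unlikely to make a player read a wrong bit. The use of two flags that can be suppressed but not forged follows the integrity codes of Čagalj et al. (2006). Authentication from correlated data with a known law was studied by Maurer and Wolf (2003).

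The *restarted algorithm* consists of runs $k=1,2,\dots$ Run $k$ starts from $X_1$ and performs the first $k$ iterations of Algorithm 2 on unused samples, with every broadcast at level $k$. A player that meets an erasure stops updating and is mute for the rest of the run, while still taking part in the tests. A player that meets no erasure *adopts* its last iterate as its strategy.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.3 and (4), the restarted algorithm satisfies Theorems 3.1 and 3.2. For any active attacker, the following hold almost surely.*

*(a) The strategy of every player $i$ that adopts infinitely often converges to $x_i^*$.*

*(b) If $P$ is connected and infinitely many runs are left untouched, every player adopts infinitely often.*

**Proof.** The privacy proofs use only the fixed schedule and the single use of each sample, so they are unchanged.

Let $\tilde X^{(k)}$ be the result of run $k$ with the same gradient samples and Laplace variables, but with all strings delivered correctly. The proof of (8) applies to this ideal run and gives $\mathbb E\|\tilde X^{(k)}-X^*\|^2=O(1/T_k)$. This is summable, so $\tilde X^{(k)}\to X^*$ almost surely.

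The exceptional events of Lemma 3.3 in run $k$ have total probability $O(k^3e^{-k/2})$. By the Borel–Cantelli lemma, they occur in only finitely many runs.

In any other run, each player that has met no erasure holds its ideal iterate. Indeed, every string it reads is the true string of a player that has met no earlier erasure, so the claim follows by induction over the iterations. This proves (a). By Lemma 3.3(b), an untouched such run with $k\ge k_0$ has no erasure, which proves (b). □

## 4. Private distributed algorithms for stochastic aggregative games: semi-honest players and auxiliary information

An adversary with private information about the shocks may be able to read the broadcast of Section 3. We now allow a semi-honest coalition $\mathcal C$, possibly empty, with $|\mathcal C|\le t<N/2$. Its identity is unknown to the other players. Besides all link traffic, it sees auxiliary random vectors $W^\iota$, where $(\xi^\iota,Z^\iota,W^\iota)$ are i.i.d. with law $Q$.

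In this section $Q$ is fixed and known to the designer, and only the costs are protected.

**Definition 4.1.** A *class* consists of all games with law $Q$ and given strategy sets that satisfy Assumptions 2.1 and 2.3 with given $C,L,m$. Two games in a class are *$\mathcal C$-adjacent* if each member of $\mathcal C$ has the same cost and the same equilibrium strategy in both.

No larger relation is compatible with convergence, since the members know their costs and learn their equilibrium strategies.

**Definition 4.2.** Players $i,j\notin\mathcal C$ *can agree on a key against $\mathcal C$* if the following holds for all $\ell$ and $\varrho>0$. Some finite protocol, run by all players without using their costs, gives $i$ and $j$ strings $K_i,K_j\in\{0,1\}^\ell$ with
$$d_{TV}\big((K_i,K_j,\mathcal O_{\mathcal C}),(K,K,\mathcal O_{\mathcal C})\big)\le\varrho .$$
Here $\mathcal O_{\mathcal C}$ is the coalition's view, and $K$ is uniform and independent of it.

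We use two known results.

**Lemma 4.1** (Ahlswede & Csiszár, 1993; Maurer, 1993; Maurer & Wolf, 2000). *Let $a$ be a binary variable with $H(a\mid O)<H(a\mid E)$. Suppose that two players and an adversary hold the components $a$, $O$ and $E$, respectively, of i.i.d. copies of $(a,O,E)$. For any $\ell$ and $\varrho>0$, finitely many copies and one public message yield a key as in Definition 4.2.*

The message is a random hash at a rate between the two entropies, and the key is a further hash. The proof needs only the law of large numbers for $-\log\mathbb P(a\mid O)$ and $-\log\mathbb P(a\mid E)$, so $O$ and $E$ need not be discrete.

**Lemma 4.2** (Ben-Or et al., 1988). *With private channels between all pairs, $N$ players can exactly evaluate any function with a finite domain and one output per player. The view of any semi-honest coalition of fewer than $N/2$ players can be generated exactly from its own inputs and outputs.*

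**Theorem 4.1.** *For any $Q$ and $t<N/2$, the following are equivalent. In each statement, $\mathcal C$ ranges over all sets of at most $t$ players, and privacy refers to its view under $\mathcal C$-adjacent games.*

*(a) Some algorithm converges in the Cournot games (1) and is $(\epsilon,\delta)$-differentially private on them against every $\mathcal C$, with some $\epsilon<\infty$ and $\delta<1$.*

*(b) For every $\mathcal C$, any two players outside $\mathcal C$ can agree on a key against $\mathcal C$.*

*(c) For every class and every $\delta>0$, some algorithm converges in all games of the class and is $(0,\delta)$-differentially private against every $\mathcal C$.*

*If $W$ is constant, they are also equivalent to the following.*

*(d) There is no partition $\mathcal V=A\cup B\cup\mathcal C$ with $A,B$ nonempty and $|\mathcal C|\le t$ such that $\xi_A$ and $\xi_B$ are independent given $(\xi_{\mathcal C},Z)$.*

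**Proof.** The games (1) lie in one class, so (c)⇒(a).

*(a)⇒(b).* Players $i$ and $j$ privately draw independent uniform $\theta_i,\theta_j\in\{0,h\}$, and the others set $\theta_l=0$. Using announcements, the players emulate the first $s$ time steps of the given algorithm on this fictitious Cournot game.

Let $a=\theta_i$, let $O$ consist of $\theta_j$ and the final strategy of $j$, and let $E$ be the coalition's view. By convergence, (2) and Fano's inequality, $H(a\mid O)\to0$ as $s\to\infty$.

By (2), $\Gamma_i$ and $\Gamma_j$ are $\mathcal C$-adjacent. The laws of the infinite view $E_\infty$ in these games are thus not mutually singular. Hence, for every $s$,
$$H(a\mid E)\ge\tfrac12H(a\mid E_\infty,\ \theta_i+\theta_j=h)>0 .$$
Fix a large $s$, repeat the emulation independently, and apply Lemma 4.1.

*(b)⇒(c).* The algorithm has stages $k=1,2,\dots$, each with fresh samples and coins. Stage $k$ has an accuracy parameter $\varrho>0$, chosen below. Constants in $O(\cdot)$ depend only on the class.

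*Step 1: a finite approximation.* Take a finite $\varrho$-net of $\mathcal X$. Each player estimates its component of $\phi$ on the net by rounded sample averages. With enough samples, the stacked table takes finitely many values and, with probability at least $1-\varrho$, is within $\varrho$ of $\phi$ at every net point.

For each possible table, fix a game of the class whose map $\phi'$ is within $\varrho$ of the table on the net. Let $Y$ be its equilibrium. If no such game exists, let $Y$ be a fixed element of $\mathcal X$.

For an accurate table, $\sup_{\mathcal X}\|\phi-\phi'\|\le2(1+L)\varrho$. The variational inequalities of the two equilibria give
$$m\|Y-X^*\|^2\le(\phi(Y)-\phi'(Y))^T(Y-X^*).$$
Thus $\|Y-X^*\|\le2(1+L)\varrho/m$.

*Step 2: rounding.* Let $R_k$ round each coordinate down to a grid of spacing $1/k$ with an independent, uniform, public offset. Then $\mathbb P\{R_k(x)\ne R_k(y)\}\le k\|x-y\|_1$ for fixed $x,y$. Therefore
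$$\mathbb P\{R_k(Y)\ne R_k(X^*)\}=O(k\varrho).\tag{10}$$
The players use Lemma 4.2 to compute the grid indices of $R_k(Y)$ from their tables. Player $i$ receives only its own component and adopts the projection of that grid point onto $\mathcal X_i$. Only finitely many functions occur as the offset varies, so the message lengths are bounded.

*Step 3: private channels.* Each pair $i,j$ runs a key protocol of accuracy $\varrho$ against every admissible coalition that excludes both. These runs use separate samples and coins. The pair adds the resulting keys modulo 2 and uses the sum as a one-time pad.

Fix the actual coalition $\mathcal C$. At a cost $O(\varrho)$ in total variation, we may assume that the two ends of every pair hold the same pad, and that the keys generated against $\mathcal C$ are ideal. Ciphertexts between players outside $\mathcal C$ are then uniform and independent of the rest of the view. The other ciphertexts are determined by the coalition's pads and its view in Lemma 4.2.

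*Step 4: conclusion.* By Lemma 4.2 and (10), the coalition's view of the stage can be generated, up to an error $O(k\varrho)$, from the following data:

- its view of the key protocols;
- its own costs, samples and coins;
- the signals and the offset;
- the components of $R_k(X^*)$ that belong to $\mathcal C$.

These data have the same joint law in $\mathcal C$-adjacent games. Choose $\varrho$ so that the total error at stage $k$ is at most $\delta2^{-k-1}$. The stages are independent, so the two complete views are at distance at most $2\sum_k\delta2^{-k-1}=\delta$. By the Borel–Cantelli lemma, the computed point equals $R_k(X^*)$ for all large $k$. Hence the algorithm converges.

*(b)⇒(d).* Suppose that (d) fails, and take $i\in A$ and $j\in B$. Repeat the induction in Theorem 2.1, with the coalition's data added to the conditioning. It shows that $K_i$ and $K_j$ are independent given $\mathcal O_{\mathcal C}$ in any protocol.

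By drawing from the conditional law of $K_j$, the coalition guesses $K_i$ with probability $\mathbb P\{K_i=K_j\}\ge1-\varrho$. Definition 4.2 bounds this probability by $2^{-\ell}+\varrho$. This is a contradiction for $\varrho<1/4$.

*(d)⇒(b).* Fix $\mathcal C$ and a partition of $\mathcal V\setminus\mathcal C$ into nonempty sets $A,B$. By (d), $I(\xi_A;\xi_B\mid\xi_{\mathcal C},Z)>0$. The chain rule gives $i\in A$, $j\in B$ and $\mathcal C\subseteq D\subseteq\mathcal V\setminus\{i,j\}$ with $I(\xi_i;\xi_j\mid\xi_D,Z)>0$.

Some binary function $a$ of $\xi_i$ then satisfies $H(a\mid\xi_j,\xi_D,Z)<H(a\mid\xi_D,Z)$. The players in $D$ announce their samples, and Lemma 4.1 gives $i$ and $j$ a key against $\mathcal C$.

The pairs that can agree on a key thus form a connected graph on $\mathcal V\setminus\mathcal C$. Along a path in this graph, each intermediate player announces the sum modulo 2 of its two independent keys. This gives the endpoints a key. □

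**Remark 4.1.** Suppose that $Z$ and $W$ are constant and $\xi$ has a positive density with respect to a product measure. Join two players when their shocks are dependent given all other shocks. By the equivalence of the pairwise and global Markov properties (Lauritzen, 1996), (d) says that this graph stays connected after any $t$ or fewer players are deleted. The communication graph plays no role beyond Assumption 2.5. In particular, all neighbors of a protected player may belong to the coalition.

**Remark 4.2.** No rate or computational bound is claimed in (c), and the samples spent on keys may be disclosed. The requirement that an approximation reveal only the exact answer goes back to Feigenbaum et al. (2006). Randomly shifted rounding is used in a similar way by Impagliazzo et al. (2022). Key agreement was derived from other differentially private tasks by Haitner et al. (2022).

## 5. Examples

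**Pairwise independent shocks.** Let $\xi_1,\xi_2$ be independent fair signs, let $\xi_3=\xi_1\xi_2$, and let $Z$ be constant. Every two-player probe has zero gain. The law is nevertheless connected, and the three-player probe with thresholds $0$ has $|\gamma_\pi|=\lambda^3/16$. Higher cumulants are therefore needed in Lemma 3.2.

**A common demand shock.** In (1), take $\psi_i=\tanh$, a constant $Z$, and $\xi_i=\xi_0+\varepsilon_i$. Here $\xi_0$ is standard normal, and the $\varepsilon_i$ are independent centered normal errors with positive variances, independent of $\xi_0$.

If $\xi_i$ and $\xi_r$ have correlation $\rho$, the two-player probe with thresholds $0$ has gain $\lambda^2\arcsin(\rho)/\pi>0$. Algorithm 2 therefore converges, and an eavesdropper learns nothing about the production costs.

Now let the adversary also observe $W=\xi_0+\varepsilon_W$, where $\varepsilon_W$ is an independent centered normal error. Its measurement may be far more precise than that of any firm.

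**Proposition 5.1.** *For every $t<N/2$, statements (a)–(c) of Theorem 4.1 hold in this model if and only if $\operatorname{Var}(\varepsilon_W)>0$.*

**Proof.** If the variance is zero, the shocks are independent given $W$. The argument for (b)⇒(d), with $W$ added to the conditioning, shows that no key exists.

Otherwise we use advantage distillation (Maurer, 1993), with a selection rule like that of Navascués et al. (2005). Fix $i,j$, and give the adversary $W$ and all other shocks. The precision-weighted mean $\hat W$ of these observations is sufficient for $(\xi_i,\xi_j)$. It equals $\xi_0$ plus an independent normal error of positive variance.

Let $p_1,p_2,p_3$ be the error precisions of $(y_1,y_2,y_3)=(\xi_i,\xi_j,\hat W)$. The joint density is proportional to
$$\exp\Big(-\frac12\sum_lp_ly_l^2+\frac{(\sum_lp_ly_l)^2}{2(1+\sum_lp_l)}\Big).$$
All cross terms have positive coefficients. After the three variables are rescaled by positive constants to $(x,y,w)$, the density is proportional to
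$$\exp\big(-c_1x^2-c_2y^2+cxy+(x+y)w-w^2/2\big),\qquad c>0 .$$

The two players announce $|x|$ and $|y|$, and keep the sample if both lie in $[s,s+1]$. Condition on such values, and let $a,b$ be the signs of $x,y$. Integrating out $w$ shows that $\mathbb P(a,b)$ is proportional to $\exp((1+c)|x||y|ab)$. Hence $\mathbb P\{a\ne b\}\le e^{-2(1+c)s^2}$, and
$$H(a\mid b)=O\big(s^2e^{-2(1+c)s^2}\big).$$

The event $a=b$ has probability at least $1/2$. On this event, $a$ is fair, and given $a$ the variable $w$ is normal with mean $a(|x|+|y|)$ and variance one. Any guess of $a$ from $w$ therefore fails with probability at least $\frac12\Phi(-2s-2)$, where $\Phi$ is the standard normal distribution function. The conditional entropy of a binary variable, in bits, is at least twice the least error probability. So
$$H(a\mid w)\ge\Phi(-2s-2)=e^{-2s^2-O(s)}.$$

For large $s$, we get $H(a\mid b)<H(a\mid w)$ uniformly over the kept values. Set $a=1$ on discarded samples and apply Lemma 4.1. This proves (b). □

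## 6. Conclusion

For the monotone games considered here, privacy of the costs against an eavesdropper is decided by the dependence among the shocks. If the shocks split into two conditionally independent groups, convergence lets the eavesdropper distinguish two costs with certainty. Otherwise one algorithm hides the game perfectly and, under strong monotonicity, attains the optimal worst-case asymptotic error. For a known law, a similar alternative holds against semi-honest minorities with auxiliary signals.

It remains open whether the guarantee of Section 4 can be obtained for an unknown law or at the rate (8). Players who deviate from the algorithm, and serially dependent shocks, also need further study.

## References

Ahlswede, R., & Csiszár, I. (1993). Common randomness in information theory and cryptography I: Secret sharing. *IEEE Transactions on Information Theory*, 39(4), 1121–1132.

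Ben-Or, M., Goldwasser, S., & Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *ACM Symposium on Theory of Computing* (pp. 1–10).

Čagalj, M., Čapkun, S., Rengaswamy, R., Tsigkogiannis, I., Srivastava, M., & Hubaux, J.-P. (2006). Integrity (I) codes: Message integrity protection and authentication over insecure channels. In *IEEE Symposium on Security and Privacy*.

Csiszár, I., & Narayan, P. (2004). Secrecy capacities for multiple terminals. *IEEE Transactions on Information Theory*, 50(12), 3047–3061.

Dwork, C., & Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 211–407.

Facchinei, F., & Pang, J.-S. (2003). *Finite-dimensional variational inequalities and complementarity problems*. Springer.

Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M., & Wright, R. (2006). Secure multiparty computation of approximations. *ACM Transactions on Algorithms*, 2(3), 435–472.

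Gade, S., Winnicki, A., & Bose, S. (2020). On privatizing equilibrium computation in aggregate games over networks. *IFAC-PapersOnLine*, 53(2), 3272–3277.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78(2), 333–337.

Haitner, I., Mazor, N., Silbak, J., & Tsfadia, E. (2022). On the complexity of two-party differential privacy. In *ACM Symposium on Theory of Computing*.

Impagliazzo, R., Lei, R., Pitassi, T., & Sorrell, J. (2022). Reproducibility in learning. In *ACM Symposium on Theory of Computing*.

Koshal, J., Nedić, A., & Shanbhag, U. V. (2016). Distributed algorithms for aggregative games on graphs. *Operations Research*, 64(3), 680–704.

Lauritzen, S. L. (1996). *Graphical models*. Oxford University Press.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1, 277–330.

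Lei, J., & Shanbhag, U. V. (2020). Distributed variable sample-size gradient-response and best-response schemes for stochastic Nash equilibrium problems over graphs. arXiv:1811.11246.

Liu, M., Farina, G., & Ozdaglar, A. (2025). Differentially private equilibrium finding in polymatrix games. arXiv:2503.09538.

Lu, Y., & Zhu, M. (2018). Privacy preserving distributed optimization using homomorphic encryption. *Automatica*, 96, 314–325.

Maurer, U. (1993). Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory*, 39(3), 733–742.

Maurer, U., & Wolf, S. (2000). Information-theoretic key agreement: From weak to strong secrecy for free. In *EUROCRYPT* (pp. 351–368).

Maurer, U., & Wolf, S. (2003). Secret-key agreement over unauthenticated public channels, Parts I–III. *IEEE Transactions on Information Theory*, 49(4), 822–851.

Meng, Q., & Ma, Q. (2026). Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games. arXiv:2605.26931.

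Mukherjee, M., Chatterjee, S., & Sethi, A. (2026). Perfect secret key generation for a class of hypergraphical sources. arXiv:2601.10697.

Navascués, M., Bae, J., Cirac, J. I., Lewenstein, M., Sanpera, A., & Acín, A. (2005). Quantum key distillation from Gaussian states by Gaussian operations. *Physical Review Letters*, 94, 010502.

Nitinawarat, S., & Narayan, P. (2010). Perfect omniscience, perfect secrecy, and Steiner tree packing. *IEEE Transactions on Information Theory*, 56(12), 6490–6500.

Robbins, H., & Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing methods in statistics* (pp. 233–257). Academic Press.

Tyagi, H., & Watanabe, S. (2017). Universal multiparty data exchange and secret key agreement. *IEEE Transactions on Information Theory*, 63(7). arXiv:1605.01033.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 36–38.

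Wang, J., Zhang, J.-F., & He, X. (2022). Differentially private distributed algorithms for stochastic aggregative games. *Automatica*, 142, 110440.

Wang, Y., & Nedić, A. (2024). Differentially private distributed algorithms for aggregative games with guaranteed convergence. *IEEE Transactions on Automatic Control*, 69(8).

Ye, M., Hu, G., Xie, L., & Xu, S. (2022). Differentially private distributed Nash equilibrium seeking for aggregative games. *IEEE Transactions on Automatic Control*, 67(5), 2451–2458.
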